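# Controllability Allocation Scores under Apparent Target Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllability allocation scores (CASs) divide an actuation budget among given actuators. We ask what they converge to under mesh refinement when the discretized systems are target controllable but the continuum system is not. For arbitrary consistent approximations, we characterize all possible limits. We then identify the limits selected by the upwind finite-volume scheme in a room with a single vortex, for almost every placement and size of disk-shaped actuators and targets. Each unreachable target selects the actuator of least action, where the action depends on the cell aspect ratio. The least actions give the exact exponential decay rates of all spurious Gramian eigenvalues. Cluster points of the volumetric CAS solve an explicit limit problem, and the average-energy CAS concentrates on one actuator. If no target is reachable, both scores converge exponentially fast. In the same generic setting, with small physical diffusivity $\kappa$, a mesh size proportional to $\kappa$ recovers the true average-energy CAS to any prescribed accuracy, although the Gramian has eigenvalues exponentially small in $1/\kappa$. The same holds for the volumetric CAS when its limit problem has a unique solution. Examples show that this order of resolution cannot be relaxed in general, and that the aspect ratio alone can decide which actuator receives the whole budget.

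## 1. Introduction

A flow needs time to carry heat from an actuator to a target, and without diffusion it never carries heat across streamlines. Some targets may therefore be out of reach over a given horizon. A spatial discretization can hide this obstruction, because numerical diffusion sends small signals to such targets. An allocation algorithm applied to the discretized model then returns a recommendation for a design problem that is infeasible.

We study this situation for controllability allocation scores (CASs), which originate in the controllability scores of Sato and Terasaki (2024). Inoue and Sato (2026) formulated the volumetric CAS (V-CAS) and the average-energy CAS (AE-CAS) for infinite-dimensional systems with finitely many targets. They proved convergence under consistent discretization when the continuum system is target controllable and its CAS is unique. Without target controllability, they bounded the smallest discrete Gramian eigenvalue by the squared response errors. They also observed such *apparent controllability* in an upwind discretization of a room model.

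Their results leave open what the computed scores mean in this case. The question cannot always be avoided by choosing a better scheme. Suppose that the continuum system is target controllable at some later horizon, over which the responses converge. Fine discretizations are then target controllable at that horizon, and hence at every horizon, since their responses are analytic in time (Inoue and Sato, 2026, Remark 2.3 and Theorem 4.3).

The closest singular limit in the literature on scores is the infinite-horizon limit of Umezu and Sato (2026). For a fixed finite-dimensional system, they rescale the Gramian to a block-diagonal limit and find that the average-energy score depends on one block only. We use the same strategy, but our blocks come from a variational problem for paths. Exponential bounds on null-control costs under vanishing viscosity were obtained by Coron and Guerrero (2005), Guerrero and Lebeau (2007), and Laurent and Léautaud (2022). Those works concern the full state and a fixed control region.

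The Markov-chain interpretation of upwinding is developed by Delarue and Lagoutière (2011) and Li and Liu (2018). Smith (2023) examines finite-difference errors through large deviations. Our probability estimates use classical exponential tilting (Shwartz and Weiss, 1995; Freidlin and Wentzell, 2012). Agazzi et al. (2021) allow vanishing jump rates by shifting paths away from the degenerate set.

Two further difficulties arise here. First, the upwind rates vanish on interior lines that paths must cross. We handle this by proving regularity of minimizing paths, using calmness in the spirit of Clarke (1983). Second, estimates for individual responses do not exclude cancellation in a Gramian. We show that responses of one actuator generically have different exponential growth rates. An argument akin to tropical independence (Jensen and Payne, 2014) then excludes cancellation.

We make four contributions.

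1. For arbitrary consistent approximations of a system that is not target controllable, we determine the exact sets of possible limits of V-CAS and AE-CAS (Theorem 4.1).

2. For the upwind room model and almost every disk configuration with an unreachable target, we show that apparent controllability persists under refinement with a limiting aspect ratio. We determine the exponential rate of every spurious eigenvalue, the limit problem for V-CAS, and the limit of AE-CAS (Theorem 4.5).

3. For almost every such configuration, we obtain the corresponding vanishing-diffusion limits for the continuum system. A small ratio of mesh size to diffusivity suffices to recover its AE-CAS, and also its V-CAS if the limit problem has a unique solution (Theorem 4.6).

4. For short horizons, we construct positive-measure families of configurations in which the aspect ratio selects any one of $m$ actuators. In another family, all sufficiently fine square meshes with a large ratio of mesh size to diffusivity select the wrong actuator (Proposition 5.1).

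Section 2 defines the allocation problem and the room model. Section 3 introduces the discretization and its action. Section 4 states the results, Section 5 gives the examples, and Section 6 concludes. The Appendix proves the statements of Section 4.

**Notation.** We write $\Delta_m$ for the standard simplex, $e_i$ for coordinate vectors, and $\|\cdot\|$ for the Euclidean or spectral norm. The order $\preceq$ is the positive-semidefinite order, and $s_+=\max\{s,0\}$. An empty matrix is positive definite, with determinant $1$ and trace $0$. We use $0^0=1$ and $0\log0=0$. The positive constants $c,C$ may change between occurrences.

## 2. Problem Formulation

### 2.1. Controllability allocation problem

Fix $T>0$, $m\ge2$, and $r\ge1$. A linear system with $m$ actuators and $r$ targets enters the allocation problem through its impulse responses $q_i=(q_{i1},\dots,q_{ir})^\top\in L^2(0,T;\mathbb R^r)$. Set

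$$
G_i=\int_0^Tq_iq_i^\top\,dt,\qquad G(p)=\sum_ip_iG_i,\qquad \Gamma=\sum_iG_i. \tag{1}
$$

The system is target controllable exactly when $\Gamma\succ0$. In that case, a V-CAS minimizes $-\log\det G(p)$ and an AE-CAS minimizes $\operatorname{tr}G(p)^{-1}$ over $\{p\in\Delta_m:G(p)\succ0\}$. Both problems are convex and have solutions (Inoue and Sato, 2026, Propositions 2.2 and 2.5).

### 2.2. Room model

We use the room of Inoue and Sato (2026, Section 5.1), centered at the origin. Let $\Omega=(-R_1,R_1)\times(-R_2,R_2)$ with $R_1=3/2$ and $R_2=1$. For $V_0>0$, define on $\mathbb R^2$

$$
f_k(s)=\cos\frac{\pi s}{2R_k},\qquad \psi(\xi)=V_0f_1(\xi_1)f_2(\xi_2),\qquad v=(\partial_2\psi,-\partial_1\psi). \tag{2}
$$

For $\kappa,\gamma\ge0$, the system is

$$
\partial_tx=\kappa\Delta x-v\cdot\nabla x-\gamma x+\sum_i\sqrt{p_i}\,b_iu_i,\qquad y_j=\int_\Omega xc_j\,d\xi, \tag{3}
$$

with no flux through the walls. Each $b_i$ and $c_j$ has the form $\sqrt{7/\pi}\,\rho^{-1}(1-\|\xi-\zeta\|^2/\rho^2)_+^3$. Their supports are closed disks $B_i$ and $C_j$, pairwise disjoint and contained in $\Omega$.

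A *configuration* $\omega$ is the list of all centers and radii. Configurations form an open subset of $\mathbb R^{3(m+r)}$, and "almost every" refers to Lebesgue measure on this set.

Let $\Phi_t$ be the flow of $v$. The responses of the transport system, with $\kappa=0$, are

$$
q^0_{ij}(t)=e^{-\gamma t}\int_\Omega b_i(\xi)c_j(\Phi_t\xi)\,d\xi. \tag{4}
$$

Call target $j$ *unreachable* if $q^0_{ij}=0$ on $[0,T]$ for every $i$. Let $\mathcal U$ be the set of unreachable targets and $\mathcal R$ its complement. We write $G_i^{\mathcal R}$, $G^{\mathcal R}(p)$, and $\Gamma^{\mathcal R}$ for the principal submatrices on $\mathcal R$ of the transport Gramians.

## 3. Method

### 3.1. Discretization and limiting regimes

Divide $\Omega$ into equal cells with sides $h_1,h_2$, and put $h=\max\{h_1,h_2\}$. We use two-point diffusive fluxes and upwind advective fluxes, as in Inoue and Sato (2026, Section 5.2). Equivalently, mass decays at rate $\gamma$ and moves from the cell centered at $\xi$ to a neighboring cell at rate

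$$
\lambda(\xi,\pm h_ke_k)=\frac{\kappa}{h_k^2}+\frac{(\pm\bar v_k)_+}{h_k}, \tag{5}
$$

where $\bar v_k$ is the mean of $v_k$ on the common face. The discrete profiles are cell averages, exact or computed by a positive quadrature rule, normalized in $L^2$. They converge uniformly to the continuous profiles and vanish on cells that miss the corresponding disks. Time integration and optimization are exact.

We consider sequences with $\kappa_n,h_n\to0$ in one of two regimes, each with its own small parameter $\varepsilon_n$.

- **(N) Numerical diffusion dominates:** $\kappa_n/h_n\to0$, $h_{k,n}/h_n\to a_k>0$ for $k=1,2$, and $\varepsilon_n=h_n$. This includes mesh refinement at $\kappa=0$.
- **(P) Physical diffusion dominates:** $h_n/\kappa_n\to0$ and $\varepsilon_n=\kappa_n$.

The pair $(a_1,a_2)$ is part of the specification of regime (N). Discrete responses and Gramians carry the index $n$, and we write $\varepsilon$ for $\varepsilon_n$.

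### 3.2. Least actions

Each regime has a Hamiltonian $H(\xi,\theta)$, with Legendre transform $L(\xi,w)$. Put $\ell(\alpha)=\alpha\log\alpha-\alpha+1$. In regime (N),

$$
H=\sum_{k=1}^2\frac{|v_k|}{a_k}\bigl(e^{a_k\operatorname{sgn}(v_k)\theta_k}-1\bigr),\qquad
L=\sum_{k=1}^2\frac{|v_k|}{a_k}\ell(\alpha_k), \tag{6}
$$

where $w_k=\alpha_kv_k$ with $\alpha_k\ge0$. If $w$ has no such representation, then $L=\infty$. In regime (P),

$$
H=\|\theta\|^2+v\cdot\theta,\qquad L=\tfrac14\|w-v\|^2. \tag{7}
$$

The action of a continuous path $\phi:[0,t]\to\mathbb R^2$ is $\mathcal A(\phi)=\int_0^tL(\phi,\dot\phi)\,ds$, or $\infty$ if $\phi$ is not absolutely continuous. Define

$$
S_{ij}(t)=\inf\{\mathcal A(\phi):\phi(0)\in B_i,\ \phi(t)\in C_j\},\qquad d_{ij}=\inf_{0<t\le T}S_{ij}(t), \tag{8}
$$

with $S_{ij}(0)=\infty$.

Let $\varpi:\mathbb R^2\to\overline\Omega$ be the folding map generated by reflections in the walls. The field $v$ is equivariant under these reflections, so folding preserves the action. Thus (8) is unchanged if $C_j$ is replaced by $\varpi^{-1}(C_j)$, or if paths are confined to $\overline\Omega$.

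The *energy* along a path is

$$
E=\sum_k\frac{|\dot\phi_k|-|v_k(\phi)|}{a_k}\quad\text{in (N)},\qquad
E=\frac{\|\dot\phi\|^2-\|v(\phi)\|^2}{4}\quad\text{in (P)}. \tag{9}
$$

It equals $H(\phi,\theta)$ whenever $\dot\phi=\nabla_\theta H(\phi,\theta)$.

**Lemma 3.1 (Basic properties of the action).** *In either regime, the following hold.*

1. *For $t>0$, $S_{ij}(t)$ is finite and attained. It is lower semicontinuous in $(\omega,t)$, locally Lipschitz in $t$, and tends to $\infty$ as $t\downarrow0$.*
2. *A minimizer has constant energy $E$, and $S_{ij}'(t)=-E$ if this derivative exists.*
3. *A positive finite action can be strictly reduced, at fixed duration, by moving one chosen endpoint arbitrarily little. Hence minimizers with positive action have endpoints on $\partial B_i$ and $\partial C_j$. Also, while $d_{ij}$ is positive, it strictly decreases in each of the two radii.*

*Proof.* For continuous $\phi$,

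$$
\mathcal A(\phi)=\sup_\theta J_\theta(\phi),\qquad J_\theta(\phi)=\int_0^t\theta\cdot d\phi-\int_0^tH(\phi,\theta)\,ds, \tag{10}
$$

where $\theta$ ranges over step functions with rational values and breakpoints in $t\mathbb Q$. To see this, set $C_K=\sup_{\xi,\|\theta\|\le K}|H|$. Testing on disjoint intervals gives

$$
K\sum_l\|\phi(s_l')-\phi(s_l)\|\le\sup_\theta J_\theta(\phi)+C_K\sum_l(s_l'-s_l) \tag{11}
$$

for every $K$. A finite supremum therefore forces absolute continuity. Approximation of bounded measurable $\theta$ and pointwise Legendre duality then give (10).

Formula (10) gives lower semicontinuity of the action. Estimate (11) gives equicontinuity of its sublevel sets and the blow-up as $t\downarrow0$. Attainment and lower semicontinuity of $S_{ij}$ follow.

Finiteness is clear in (P). In (N), any two points of $\Omega$ off the coordinate axes are joined by a counterclockwise polygon of horizontal and vertical legs, none lying on an axis. On each leg the relevant $|v_k|$ is bounded below, so the action is finite.

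Stretching each time element $ds$ to $\mu(s)\,ds$ changes the action by

$$
\int\sum_k\frac{|v_k|(\mu-1)-|\dot\phi_k|\log\mu}{a_k}\,ds
\quad\text{or}\quad
\frac14\int\bigl[\|\dot\phi\|^2(\mu^{-1}-1)+\|v\|^2(\mu-1)\bigr]ds, \tag{12}
$$

in (N) and (P), respectively. The first variation at $\mu=1$ is $-\int E\,\delta\mu\,ds$. Variations of mean zero show that $E$ is constant. Constant $\mu$ gives the local Lipschitz bound and the formula for $S_{ij}'$.

For part 3, let $s_0$ be the last time at which the accumulated action is zero. On $[0,s_0+\delta]$, replace $\phi$ by the flow trajectory that ends at $\phi(s_0+\delta)$. The action strictly decreases, and the new initial point tends to $\phi(0)$ as $\delta\downarrow0$. The terminal point is treated in the same way. ∎

## 4. Theoretical Analysis

### 4.1. Limits under arbitrary consistent approximations

We first determine what response convergence alone implies. An *admissible approximation* of responses $q_1,\dots,q_m$ is a sequence of target controllable finite-dimensional linear systems whose responses converge to the $q_i$ in $L^2$. These systems need not arise from a mesh.

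**Theorem 4.1 (Possible limits).** *Suppose that $\mathcal V=\operatorname{Ran}\Gamma$ has dimension $k<r$, and let the superscript $\mathcal V$ denote compression to $\mathcal V$. Over all admissible approximations and all choices of their CASs, the set of limits of V-CASs is exactly*

$$
\bigl\{p\in\Delta_m:\ G^{\mathcal V}(p)\succ0,\ \ \operatorname{tr}\bigl(G^{\mathcal V}(p)^{-1}G_i^{\mathcal V}\bigr)\le r\ \text{ for all }i\bigr\}. \tag{13}
$$

*The set of limits of AE-CASs is all of $\Delta_m$.*

*Proof.* See Appendix A.1.

A limiting V-CAS thus preserves every output direction that can truly be controlled, whereas AE-CAS has no such guarantee. The necessity of (13) is an optimal-design argument in the tradition of Kiefer and Wolfowitz (1960) and Atwood (1969). To identify the actual limit, we need the structure of the scheme, and we now return to the room model.

### 4.2. Minimizing paths and response asymptotics

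Fix $T$, $V_0$, $\gamma$, and a regime. Let $F(u)$ be the value of $S_{ij}(t)$ after the radii of $B_i$ and $C_j$ are both increased by $u$. Call $(\omega,t)$ *calm for $(i,j)$* if $F$ has a finite derivative at $0$ and neither boundary circle contains the origin. Since $F$ is monotone, it is differentiable almost everywhere. By Fubini's theorem, almost every $(\omega,t)$ is calm.

**Lemma 4.2 (Regularity of minimizers).** *Suppose that $(\omega,t)$ is calm for $(i,j)$ and $S_{ij}(t)>0$. For every minimizer $\phi$ in $\overline\Omega$, there is a nowhere vanishing Lipschitz function $\theta$ such that*

$$
\dot\phi=\nabla_\theta H(\phi,\theta),\qquad \dot\theta=-\nabla_\xi H(\phi,\theta) \tag{14}
$$

*except at finitely many times. The vectors $\theta(0)$ and $\theta(t)$ are normal to the respective circles at $\phi(0)$ and $\phi(t)$. In regime (N), $\phi$ stays in $\Omega\setminus\{0\}$ and meets the coordinate axes transversally and finitely often.*

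*Proof.* See Appendix A.2.

Minimizers with a prescribed energy therefore belong to a one-parameter family of orbits. Such a family is too small to serve a set of target positions of positive area. This yields the third property below.

**Lemma 4.3 (Generic configurations).** *Almost every configuration has the following properties.*

1. *$\Gamma^{\mathcal R}\succ0$.*
2. *The numbers $d_{ij}$, for $1\le i\le m$ and $j\in\mathcal U$, are positive and pairwise distinct.*
3. *For each $i$ and almost every $t\in(0,T)$, the pair $(\omega,t)$ is calm for all $(i,j)$, and the derivatives $S_{ij}'(t)$, $j\in\mathcal U$, are nonzero and pairwise distinct.*

*Proof.* See Appendix A.3.

We call these configurations *generic* for the regime. For them, the transport system fails to be target controllable exactly when $\mathcal U\ne\emptyset$.

**Lemma 4.4 (Response asymptotics).** *For every configuration and every sequence in the regime, the following hold.*

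1. *$q_{ij,n}\to q_{ij}^0$ in $L^2(0,T)$.*
2. *The responses are nonnegative, and for every nonempty closed $Z\subset[0,T]$,*
$$\limsup_n\varepsilon\log\sup_Zq_{ij,n}\le-\inf_ZS_{ij}.$$
3. *If $(\omega,t)$ is calm for $(i,j)$ and $S_{ij}(t)>0$, then $\varepsilon\log q_{ij,n}(t)\to-S_{ij}(t)$.*

*Proof.* See Appendix A.4.

### 4.3. Spurious eigenvalues and limiting CASs

For a generic configuration with $\mathcal U\neq\emptyset$, define, for $j\in\mathcal U$,

$$
d_j=\min_id_{ij},\qquad \sigma(j)=\operatorname*{arg\,min}_id_{ij}.
$$

We say that target $j$ *selects* actuator $\sigma(j)$. Let $\nu_i$ be the number of unreachable targets that select actuator $i$. Let $j_*$ be the unreachable target with the largest $d_j$.

**Theorem 4.5 (Selection by least action).** *Let the configuration be generic for regime (N) or (P), and suppose that $\mathcal U\ne\emptyset$. Along every sequence in that regime, the discretized systems are target controllable for all large $n$. For any choices $p_{\mathrm V,n}$ and $p_{\mathrm A,n}$ of their V-CASs and AE-CASs, the following hold.*

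1. *For each $p\in\Delta_m$ with positive entries, the $|\mathcal U|$ smallest eigenvalues of $G_n(p)$ are*
$$\exp\Bigl(-\frac{2d_j+o(1)}{\varepsilon_n}\Bigr),\qquad j\in\mathcal U.$$
2. *Every cluster point of $p_{\mathrm V,n}$ solves*
$$\underset{p\in\Delta_m}{\text{maximize}}\quad\det G^{\mathcal R}(p)\prod_{i=1}^mp_i^{\nu_i}. \tag{15}$$
3. *$p_{\mathrm A,n}\to e_{\sigma(j_*)}$.*
4. *If $\mathcal R=\emptyset$, then for some $c>0$ and all large $n$,*
$$\|p_{\mathrm V,n}-\nu/r\|+\|p_{\mathrm A,n}-e_{\sigma(j_*)}\|\le e^{-c/\varepsilon_n}.$$

*Proof.* See Appendix A.5.

In part 4, each target assigns the share $1/r$ of the volumetric budget to the actuator it selects. At $\kappa=0$, the computed scores then stabilize exponentially fast in $1/h$, although the continuum Gramian is zero. Rapid stabilization under refinement therefore does not validate a score.

### 4.4. Mesh resolution for small physical diffusion

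For $\kappa>0$, diffusion really does reach the targets in $\mathcal U$. We can then compare the discrete scores with true ones.

**Theorem 4.6 (Vanishing diffusion and mesh condition).** *Let the configuration be generic for regime (P), with $\mathcal U\ne\emptyset$.*

1. *The conclusions of Theorem 4.5 hold for the continuum system (3) along every sequence $0<\kappa_n\to0$, with $\varepsilon_n=\kappa_n$ and the action (7).*
2. *For every $\delta>0$, there are $\kappa_0,c_0>0$ with the following property. If $0<\kappa\le\kappa_0$ and $h\le c_0\kappa$, then the continuum and discretized systems are target controllable, and their AE-CASs differ by at most $\delta$. The same holds for V-CASs if (15) has a unique solution, as it does when $\mathcal R=\emptyset$.*

*Proof.* See Appendix A.6.

The proof of the error bound of Inoue and Sato (2026, Theorem 4.9) requires the Gramian error to lie below the smallest eigenvalue of the optimal Gramian. By part 1, that eigenvalue is at most $e^{-c/\kappa}$ here. Part 2 needs only a small cell Péclet number $h/\kappa$.

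## 5. Examples

The first example shows that the dependence on the aspect ratio is real. The second shows that the order of the condition $h\le c_0\kappa$ cannot be improved.

**Proposition 5.1 (Mesh-dependent recommendations).** *Let $r=1$.*

1. *Let $\tau_1,\dots,\tau_m>0$ be distinct, and let $\kappa=0$. For every sufficiently small $T$, a set of configurations of positive measure has the following property. For each $i$, along any mesh refinement with $h_1/h_2\to\tau_i$, both CASs eventually equal $e_i$.*
2. *Let $m=2$. For every sufficiently small $T$, a set of configurations of positive measure has the following properties, with positive constants $\kappa_0,h_0,C_0$ depending on the configuration.*
   - *Under pure transport, actuator 1 affects the target at time $3T$, and actuator 2 never affects it.*
   - *For $0<\kappa\le\kappa_0$, both CASs of the continuum system equal $e_1$.*
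   - *On square meshes with $0\le C_0\kappa\le h\le h_0$, both CASs equal $e_2$.*

*Proof.* By the intermediate value theorem, the lower right quadrant contains a point $\xi^0$ with $v(\xi^0)=(U,U)$ and $U>0$. Choose distinct $z^1,\dots,z^m\in[1,\infty)^2\setminus\{(1,1)\}$. Place the target center within distance $T^2$ of $\xi^0$, and the $i$th actuator center within distance $T^2$ of $\xi^0-UTz^i$. Take all radii in $(T^{3/2},2T^{3/2})$. For small $T$, these choices contain an open set of configurations. Uniformly on this set,

$$
d_{i1}=T\,L(\xi^0,Uz^i)+o(T). \tag{16}
$$

The straight segment between the centers gives the upper bound in (16). For the lower bound, choose a constant $\theta$ with $\nabla_\theta H(\xi^0,\theta)=Uz^i$. Its entries are nonnegative, so $H(\xi^0,\theta)\ge0$. By (11), a competing path with duration $t\le T$ and action $O(T)$ stays within $O(T)$ of $\xi^0$. Its action is therefore at least

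$$
J_\theta(\phi)\ge T\bigl(\theta\cdot Uz^i-H(\xi^0,\theta)\bigr)-o(T)=TL(\xi^0,Uz^i)-o(T).
$$

In particular, all $d_{i1}$ are positive and the target is unreachable.

Discard the configurations that are not generic for the finitely many regimes used below. When $r=1$ and one $G_i$ exceeds all the others, both CASs equal $e_i$. By Lemma 4.4 and Fatou's lemma, $\varepsilon\log G_{i,n}\to-2d_{i1}$. Hence both CASs eventually equal $e_{\sigma(1)}$. The approximation in Appendix A.6 gives the same conclusion for the continuum system with the action (7).

For part 1, choose $z^i$ with $\ell(z_1^i)=\sqrt{\tau_i}$ and $\ell(z_2^i)=1/\sqrt{\tau_i}$. With $\tau=a_1/a_2$,

$$
L(\xi^0,Uz^i)=\frac{U}{\sqrt{a_1a_2}}\Bigl(\sqrt{\tau_i/\tau}+\sqrt{\tau/\tau_i}\Bigr).
$$

When $\tau=\tau_i$, actuator $i$ is the unique minimizer.

For part 2, take $z^1=(3,3)$ and $z^2=(4,1)$. In regime (P), the two values of $L$ are $8U^2/4$ and $9U^2/4$, so the target selects actuator 1. On square meshes in regime (N), they are

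$$
U(6\log3-4)>2.59\,U\qquad\text{and}\qquad U(4\log4-3)<2.55\,U,
$$

so it selects actuator 2. These conclusions hold along every sequence in the respective regimes, which gives the constants $\kappa_0,h_0,C_0$.

Finally, $\Phi_{3T}$ maps the center of $B_1$ to $\xi^0+O(T^2)$, an interior point of $C_1$. The stream function equals $\psi(\xi^0)+3U^2T+o(T)$ on $B_2$ and $\psi(\xi^0)+o(T)$ on $C_1$. No streamline meets both of these disks. ∎

**Remark 5.2 (Effective diffusivity).** Upwinding is often modeled by an added diffusion, which amounts to truncating the Hamiltonian (6) at second order. At $\xi^0$ on a square mesh, this diffusion is isotropic and ranks the actuators in part 2 as regime (P) does. The truncation thus misses the choice made by the scheme.

## 6. Conclusion

We characterized the possible limits of CASs under apparent target controllability. For the upwind room model and almost every disk configuration, least actions determine the exponential rates of the spurious eigenvalues, the volumetric limit problem, and the limiting AE-CAS. The resulting recommendation can depend on the cell shape and can differ from the vanishing-diffusion limit.

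The room results assume exact arithmetic and the single vortex (2). They exclude a null set of configurations, so they do not certify any particular configuration, including the one computed by Inoue and Sato (2026). We have not treated unstructured meshes or a finite positive limit of $h/\kappa$.

## Appendix. Proofs for the Theoretical Analysis

### A.1. Proof of Theorem 4.1

Choose orthonormal coordinates in which $\mathcal V=\mathbb R^k\times\{0\}$. Let $p_n\to p$ be V-CASs of an admissible approximation. Optimality in the direction $e_i-p_n$ gives $\operatorname{tr}(G_n(p_n)^{-1}G_{i,n})\le r$. For $M\succ0$, block inversion gives $M^{-1}\succeq(M^{\mathcal V})^{-1}\oplus0$. Hence

$$
\operatorname{tr}\bigl(G_n^{\mathcal V}(p_n)^{-1}G_{i,n}^{\mathcal V}\bigr)\le r,
$$

and in particular $G_{i,n}^{\mathcal V}\preceq rG_n^{\mathcal V}(p_n)$. Summing over $i$ and passing to the limit gives $mrG^{\mathcal V}(p)\succeq\Gamma^{\mathcal V}\succ0$. The trace inequalities now pass to the limit, so $p$ lies in (13).

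For the converse statements, we first realize the Gramians $G_i^{\mathcal V}\oplus w_iI_{r-k}$, where $w_i\ge0$. Write $q_i=\sum_l\sqrt{\lambda_l}\,u_ly_l$, where $(\lambda_l,y_l)$ are the positive eigenpairs of $G_i$ and the $u_l$ are orthonormal in $L^2$. Replace the $u_l$ by nearby orthonormal polynomials. In the last $r-k$ coordinates, insert $\sqrt{w_i}$ times further polynomials that extend this orthonormal family. The new response has the required Gramian, and its squared distance from $q_i$ is arbitrarily close to $(r-k)w_i$. Polynomial responses are realized by finite-dimensional nilpotent systems.

It remains to make a given $p$ optimal with arbitrarily small $w$. By convexity, it suffices that $p$ be feasible and that all partial derivatives of the objective agree at $p$.

For $p$ in (13), put $g_i=\operatorname{tr}(G^{\mathcal V}(p)^{-1}G_i^{\mathcal V})$ and $w_i=\delta(r-g_i)$ with $\delta>0$. Then $p\cdot g=k$ and $p\cdot w=\delta(r-k)>0$. The negative partial derivatives of the volumetric objective are

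$$
g_i+\frac{(r-k)w_i}{p\cdot w}=r.
$$

For AE-CAS, let $p$ have positive entries. Put $g_i=\operatorname{tr}(G^{\mathcal V}(p)^{-2}G_i^{\mathcal V})$ and, for large $K$, set $w_i=(r-k)(K-g_i)/(K-p\cdot g)^2$. The negative partial derivatives are

$$
g_i+\frac{(r-k)w_i}{(p\cdot w)^2}=K.
$$

Let $\delta\to0$ in the first case and $K\to\infty$ in the second. For AE-CAS, a diagonal argument covers the boundary of $\Delta_m$. ∎

### A.2. Proof of Lemma 4.2

In regime (P), the Lagrangian is smooth and quadratic in the velocity. Equation (14) and the normality conditions are then the classical necessary conditions. In either regime, a bounded solution of (14) satisfies $\|\dot\theta\|\le C\|\theta\|$. If $\theta$ vanished once, it would vanish identically and the action would be zero. It remains to prove the other assertions in regime (N).

Put $g_k=V_0|f_k'|$, so that $|v_k|=f_k(\xi_k)g_{3-k}(\xi_{3-k})$ in $\overline\Omega$. Finite action implies, almost everywhere,

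$$
\dot\phi_1\ne0\ \Rightarrow\ \phi_2\dot\phi_1<0,\qquad \dot\phi_2\ne0\ \Rightarrow\ \phi_1\dot\phi_2>0. \tag{A.1}
$$

Since the energy is constant, $\phi$ is Lipschitz. For Lipschitz paths in $\overline\Omega$ that satisfy (A.1),

$$
\mathcal A=\sum_k\frac1{a_k}\int\Bigl[|\dot\phi_k|\bigl(\log|\dot\phi_k|-1-\log f_k(\phi_k)-\log g_{3-k}(\phi_{3-k})\bigr)+|v_k(\phi)|\Bigr]ds. \tag{A.2}
$$

Each term is bounded below, so each is integrable along the minimizer. By calmness, moving the endpoints by $O(\delta)$ cannot reduce the action by more than $O(\delta)$. Every argument below for $\phi_1$ also applies to $\phi_2$.

*Step 1: the path avoids the walls.* Suppose that $|\phi_1|$ reaches $R_1$. Replace $\phi_1$ by $\mu\phi_1$, where $\mu=1-\delta$. This preserves (A.1). Concavity of the sine gives $g_1(\mu x)\ge\mu g_1(x)$. Hence all terms of (A.2) other than the one containing $\log f_1$ increase by at most $C\delta$.

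The function $W=-\log f_1$ is nonnegative and increases with $|x|$. Thus $W(x)-\mu W(\mu x)\ge0$. Since $|\phi_1|$ traverses $[x_0,R_1]$, where $x_0=|\phi_1(0)|<R_1$, the remaining term decreases by at least $1/a_1$ times

$$
\int_{x_0}^{R_1}\bigl(W(x)-\mu W(\mu x)\bigr)dx=\int_{\mu R_1}^{R_1}W-\int_{\mu x_0}^{x_0}W\ge c\delta\log\frac1\delta-C\delta.
$$

This contradicts calmness.

*Step 2: the path avoids the origin.* Suppose that $\phi(s_*)=0$. The endpoints lie on circles that avoid the origin, so $0<s_*<t$. Since $v(0)=0$, formula (9) gives $E\ge0$. If $E=0$, then $\|\dot\phi\|\le C\|\phi\|$ and $\phi\equiv0$, which is impossible. Thus $E>0$ and $\dot\phi\ne0$ almost everywhere.

We claim that $\phi$ contains closed loops of arbitrarily short duration. This is clear if it visits the origin infinitely often. Otherwise, restrict it to a short interval around $s_*$ that contains no other visit.

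By (A.1), the polar angle $\vartheta$ strictly increases on each side of $s_*$. In each open quadrant, one of $|\phi_1|,|\phi_2|$ is nondecreasing and the other is nonincreasing. The path can therefore neither reach nor leave the origin within one quadrant. It follows that $\vartheta$ is unbounded on both sides of $s_*$.

The incoming arc has a continuous radius $r_-(\vartheta)>0$ on $[\vartheta_0,\infty)$, tending to zero at $\infty$. The outgoing arc has a continuous radius $r_+(\vartheta)>0$ on $(-\infty,\vartheta_1]$, tending to zero at $-\infty$. For a large integer $N$, the function $r_-(\vartheta)-r_+(\vartheta-2\pi N)$ changes sign on $[\vartheta_0,\vartheta_1+2\pi N]$. The arcs therefore intersect, which proves the claim.

Delete a loop of duration $\tau$, which does not increase the action. Slow the remaining path uniformly to restore the duration $t$. By (12), this changes the action by $-E\tau+O(\tau^2)<0$, contradicting minimality.

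*Step 3: neither coordinate is constant.* Suppose that $\phi_1$ is constant. Then $\phi_2$ is not constant, so (A.1) gives $\phi_1\ne0$, and $\int|v_1(\phi)|\,ds>0$. Replace $\phi_1(s)$ by $\phi_1+\delta\int_0^sv_1(\phi)$. By (A.2), the action changes by

$$
a_1^{-1}\delta\log\delta\int|v_1(\phi)|\,ds+O(\delta),
$$

again contradicting calmness.

*Step 4: the Euler–Lagrange equation.* Let $J$ be a component of $\{s\in[0,t]:\phi_1(s)\ne0\}$. By Step 3 and continuity, $\phi_1$ is not constant on $J$. Work on a compact subinterval of $J$ on which it is not constant. There

$$
\partial_{\xi_1}L=\frac{|v_1|-|\dot\phi_1|}{a_1}\,\frac{f_1'}{f_1}+\frac{|v_2|-|\dot\phi_2|}{a_2}\,\frac{g_1'}{g_1} \tag{A.3}
$$

is bounded.

Keep $\phi_2$ fixed and replace $\dot\phi_1$ by $\dot\phi_1+uw$. Here $w$ is bounded, has mean zero, and is supported in $Q_\eta=\{|\dot\phi_1|\ge\eta,\ |\phi_2|\ge\eta\}$, which has positive measure for small $\eta>0$. The first variation in $u$ vanishes. Letting $\eta\downarrow0$, we obtain a primitive $\theta_1$ of (A.3) such that

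$$
\dot\phi_1=v_1(\phi)\exp\bigl(a_1\operatorname{sgn}(v_1)\theta_1\bigr) \tag{A.4}
$$

almost everywhere on $\{\dot\phi_1\ne0\}$.

Suppose that $Z_\eta=\{\dot\phi_1=0,\ |\phi_2|\ge\eta\}$ has positive measure for some small $\eta$. Take $w=\operatorname{sgn}v_1$ on $Z_\eta$, and compensate its mean on $Q_\eta$. For small $u>0$, the action changes by $a_1^{-1}|Z_\eta|u\log u+O(u)<0$. Hence every $Z_\eta$ is null.

Both sides of (A.4) vanish almost everywhere on $\{\phi_2=0\}$. Exhausting $J$ by compact intervals, we obtain (A.4) almost everywhere on $J$, with $\theta_1$ locally Lipschitz.

*Step 5: crossing the axes.* Let $s_0$ be an endpoint of $J$ with $\phi_1(s_0)=0$. By Step 2, $\phi_2\ne0$ near $s_0$. Step 4 for the second coordinate shows that $\dot\phi_2$ is continuous there and that $|\dot\phi_2|\le C|v_2|\le Cg_1(\phi_1)$. Thus (A.3) stays bounded up to $s_0$. Consequently $\theta_1$ has a finite limit from $J$, and $|\dot\phi_1|$ has a positive limit.

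Constancy of the energy (9) shows that $|\dot\phi_1|$ has a continuous version on a whole neighborhood of $s_0$ in $[0,t]$. The sign of $\dot\phi_1$ is fixed by (A.1). Hence $\phi_1$ is $C^1$ near $s_0$ with nonzero derivative, and (A.4) shows that $\theta_1$ is continuous across $s_0$.

The polar angle is monotone, and it is bounded by Step 2. The zero set of $\phi_1$ therefore has finitely many components. Each contains an endpoint of some $J$, and so is a single point. Equations (A.3) and (A.4) now give (14) with Lipschitz $\theta$.

*Step 6: endpoint conditions.* Write $\dot\phi_k=\alpha_k(s)v_k(\phi)$. By (A.4), the $\alpha_k$ are bounded above and away from zero. Vary the initial point and the functions $\alpha_k$ in this differential equation. Since $v_1v_2\ne0$ almost everywhere along $\phi$, dominated convergence and (14) give

$$
\delta\mathcal A=\int\sum_k\frac{\ell(\alpha_k)\nabla|v_k|\cdot\delta\phi+|v_k|\log\alpha_k\,\delta\alpha_k}{a_k}\,ds
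=\theta(t)\cdot\delta\phi(t)-\theta(0)\cdot\delta\phi(0).
$$

Variations of $\alpha_1,\alpha_2$ on a short interval where $v_1v_2\ne0$ move the terminal point in two independent directions. By the inverse function theorem, the two endpoints can be moved independently along their circles. Minimality gives both normality conditions. ∎

### A.3. Proof of Lemma 4.3

The sets below are Borel, by the continuity properties in Lemma 3.1 and monotonicity in the radii. We may therefore apply Fubini's theorem. Let $\zeta_j$ and $\rho_j$ be the center and radius of $C_j$.

*Parts 1 and 2.* The function $\chi_{ij}(t)=\operatorname{dist}(\zeta_j,\Phi_tB_i)$ is continuous and independent of $\rho_j$. We have $q_{ij}^0(t)>0$ exactly when $\chi_{ij}(t)<\rho_j$, and $S_{ij}(t)=0$ exactly when $\chi_{ij}(t)\le\rho_j$.

A finite onset time $t_{ij}=\inf\{t:q_{ij}^0(t)>0\}$ satisfies $\chi_{ij}(t_{ij})=\rho_j$. It thus takes any given value for at most one $\rho_j$. For almost every configuration, the finite onset times of each actuator are distinct. Those of its responses that are nonzero on $[0,T]$ are then linearly independent. If $y^\top\Gamma^{\mathcal R}y=0$, then $\sum_{j\in\mathcal R}y_jq_{ij}^0=0$ for every $i$, so $y=0$. This proves part 1.

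If $j\in\mathcal U$ and $d_{ij}=0$, then $\rho_j=\min_{[0,T]}\chi_{ij}$, which defines a null set. For two different pairs $(i,j)$ and $(i',j')$, some radius affects $d_{ij}$ and not $d_{i'j'}$. By Lemma 3.1(3), the relation $d_{ij}=d_{i'j'}>0$ holds for at most one value of that radius. This proves part 2.

*Part 3.* Fix $t$, $B_i$, $\rho_j$, and $E\in\mathbb R$. We claim that the centers $\zeta_j$ for which $(\omega,t)$ is calm for $(i,j)$, $S_{ij}(t)>0$, and $S_{ij}'(t)=-E$ form a planar null set.

Let $\mathbf n(\xi)$ be the unit normal to $\partial B_i$. By Lemmas 3.1 and 4.2, each such center has the form

$$
\zeta_j=\phi(t)\pm\rho_j\frac{\theta(t)}{\|\theta(t)\|}, \tag{A.5}
$$

where $(\phi,\theta)$ solves (14) with initial value $(\xi,u\,\mathbf n(\xi))$, $\xi\in\partial B_i$, and $H(\xi,u\,\mathbf n(\xi))=E$.

For all but finitely many $\xi\in\partial B_i$, the function $u\mapsto H(\xi,u\,\mathbf n(\xi))$ is strictly convex. In (N), this holds whenever $\xi\ne0$ and both entries of $\mathbf n(\xi)$ are nonzero. The relevant pairs $(\xi,u)$ therefore lie in a null subset of the surface $\partial B_i\times\mathbb R$.

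In (P), the right side of (A.5) is smooth in $(\xi,u)$. In (N), group the orbits by the finite list of open quadrants they visit. The Hamiltonian in each quadrant extends smoothly across its sides, and all crossings are transversal. By the implicit function theorem, (A.5) agrees locally on each group with a smooth map. There are countably many groups, and smooth maps between surfaces preserve null sets. This proves the claim.

For $j'\ne j$, the derivative $S_{ij'}'(t)$ does not depend on $\zeta_j$. Apply the claim with $E=0$ and with $E=-S_{ij'}'(t)$, and integrate over $t$ and the other parameters. Calmness and differentiability hold almost everywhere, and part 2 gives $S_{ij}>0$ on $(0,T]$ for $j\in\mathcal U$. Part 3 follows. ∎

### A.4. Proof of Lemma 4.4

Extend the mesh and the rates (5) to $\mathbb R^2$. Let $X$ be the resulting jump process on the cell centers. By reflection symmetry, $\varpi X$ has the transition rates of the room scheme. Hence

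$$
q_{ij,n}(t)=e^{-\gamma t}h_1h_2\sum_{\xi\in\Omega}b_{i,n}(\xi)\,\mathbb E_\xi\,c_{j,n}(\varpi X(t))\ge0, \tag{A.6}
$$

where the sum is over cell centers. Define

$$
H_n(\xi,\theta)=\varepsilon\sum_z\lambda(\xi,z)\bigl(e^{\theta\cdot z/\varepsilon}-1\bigr).
$$

By (5), $H_n-H$ and its first two $\theta$-derivatives tend to zero, uniformly over cell centers and bounded $\theta$. For bounded deterministic $\theta(\cdot)$, the process

$$
M_\theta(t)=\exp\frac1\varepsilon\Bigl(\int_0^t\theta\cdot dX-\int_0^tH_n(X,\theta)\,ds\Bigr)
$$

is a martingale of mean one.

*Tilted dynamics and part 1.* Under the law with density $M_\theta(t)$, the rates are multiplied by $e^{\theta\cdot z/\varepsilon}$. The drift is then $\nabla_\theta H_n(X,\theta)$. The martingale part of $X$ has second moment $\varepsilon\,\mathbb E\int\operatorname{tr}\nabla_\theta^2H_n\,ds=O(\varepsilon)$.

The field $\nabla_\theta H$ is Lipschitz in $\xi$. By the inequalities of Doob and Gronwall, the uniform distance between $X$ and the solution of $\dot\phi=\nabla_\theta H(\phi,\theta)$ with the same initial point tends to zero in probability. This holds uniformly in the initial point. Taking $\theta=0$ in (A.6) gives part 1 by bounded convergence.

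*Part 2.* By compactness, it suffices to prove $\limsup\varepsilon\log q_{ij,n}(t_n)\le-S_{ij}(t)$ whenever $t_n\to t$ in $[0,T]$. Fix a real number $\Lambda<S_{ij}(t)$ and put $Y(s)=X(t_ns)$ for $s\in[0,1]$. Enumerate the rational step functions on $[0,1]$ as $\theta^1,\theta^2,\dots$, and set

$$
J_l(\phi)=\int_0^1\theta^l\cdot d\phi-t\int_0^1H(\phi,\theta^l)\,ds.
$$

Each $J_l$ is continuous under uniform convergence. Markov's inequality for the exponential martingale gives, uniformly in the initial point,

$$
\mathbb P\bigl(J_l(Y)>\Lambda\bigr)\le e^{-(\Lambda-o(1))/\varepsilon}. \tag{A.7}
$$

Apply Doob's inequality with $\theta=\pm Ke_k$. On an interval of length $\delta$, the probability that $Y_k$ moves by more than $\eta$ from its initial value is at most $2\exp(-(K\eta-T(C_K+1)\delta)/\varepsilon)$ for large $n$. We may thus choose $\delta_l>0$ so that the event

$$
\sup_{|s-s'|\le\delta_l}\|Y(s)-Y(s')\|>1/l \tag{A.8}
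$$

also obeys the bound in (A.7).

For some $N$, every path that starts within $1/N$ of $B_i$ and ends within $1/N$ of $\varpi^{-1}(C_j)$ satisfies $J_l>\Lambda$ or (A.8) for some $l\le N$. Otherwise, the Arzelà–Ascoli argument yields a continuous limit path between these two sets with $J_l\le\Lambda$ for all $l$. For $t>0$, this contradicts (10). For $t=0$, it forces the limit path to be constant, although the sets are disjoint.

A union bound over these $2N$ events in (A.6) gives $\limsup\varepsilon\log q_{ij,n}(t_n)\le-\Lambda$. Let $\Lambda\uparrow S_{ij}(t)$.

*Part 3.* For almost every small $u<0$, changing both radii by $u$ gives a calm pair, with least action $F(u)\ge F(0)>0$. Lemma 4.2 supplies a solution $(\phi,\theta)$ of (14) with action $F(u)$. Its endpoints are interior points of $B_i$ and $C_j$.

Start $X$ at any cell center within $2\varepsilon$ of $\phi(0)$. The event $\mathcal E=\{\sup_{s\le t}\|X-\phi\|\le\eta\}$ has tilted probability tending to one. Since $\theta$ is Lipschitz, integration by parts shows that on $\mathcal E$,

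$$
\varepsilon\log M_\theta(t)\le\int_0^t\bigl(\theta\cdot\dot\phi-H(\phi,\theta)\bigr)ds+C\eta+o(1)=F(u)+C\eta+o(1).
$$

Therefore $\mathbb P(\mathcal E)\ge\exp(-(F(u)+C\eta+o(1))/\varepsilon)$.

The starting cells have total area at least $\pi\varepsilon^2$. For small $\eta$, the discrete profiles are bounded below near the two endpoints. Formula (A.6) gives $\liminf\varepsilon\log q_{ij,n}(t)\ge-F(u)-C\eta$. Let $\eta\downarrow0$ and then $u\uparrow0$, using continuity of $F$ at $0$. Part 2 supplies the matching upper bound. ∎

### A.5. Proof of Theorem 4.5

Let $\mathcal U_i=\{j\in\mathcal U:\sigma(j)=i\}$ and $D_{i,n}=\operatorname{diag}(e^{-d_j/\varepsilon}:j\in\mathcal U_i)$. Let $K_{i,n}$ be the Gram matrix in $L^2(0,T)$ of the functions

$$
\widehat q_{j,n}=e^{d_j/\varepsilon}q_{ij,n},\qquad j\in\mathcal U_i.
$$

The derivative of a locally Lipschitz function vanishes almost everywhere on each level set. Lemma 4.3(3) therefore shows that all level sets of $S_{ij}$ and of $S_{ij}-S_{ij'}$ in $(0,T]$ are null, for distinct $j,j'\in\mathcal U$.

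*Step 1: absence of cancellation.* We claim that

$$
\text{every eigenvalue of }K_{i,n}\text{ is }e^{o(1/\varepsilon)}. \tag{A.9}
$$

The upper bound follows from Lemma 4.4(2). If the lower bound fails, there are $\delta>0$, a subsequence, and coefficients with $\max_j|\beta_{j,n}|=1$ such that

$$
\Bigl\|\sum_j\beta_{j,n}\widehat q_{j,n}\Bigr\|_{L^2}\le e^{-\delta/\varepsilon}. \tag{A.10}
$$

Along a further subsequence, $-\varepsilon\log|\beta_{j,n}|\to\mu_j\in[0,\infty]$, with $\mu_{j_0}=0$ for some $j_0$. By Lemma 4.4(3), for almost every $t$,

$$
\varepsilon\log|\beta_{j,n}\widehat q_{j,n}(t)|\to d_j-\mu_j-S_{ij}(t).
$$

The finite limits are pairwise distinct for almost every $t$, since the relevant level sets are null. A single term therefore dominates the sum, and its exponent is at least $d_{j_0}-S_{ij_0}(t)$.

On the set $\{t\le T:S_{ij_0}(t)<d_{j_0}+\delta\}$, which has positive measure, it follows that $e^{\delta/\varepsilon}|\sum_j\beta_{j,n}\widehat q_{j,n}(t)|\to\infty$ almost everywhere. Fatou's lemma contradicts (A.10).

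*Step 2: a block-diagonal limit.* Order the targets by the blocks $\mathcal R,\mathcal U_1,\dots,\mathcal U_m$, and set

$$
P_n=I_{\mathcal R}\oplus\bigoplus_iK_{i,n}^{-1/2}D_{i,n}^{-1}.
$$

The transformed response $P_nq_{i,n}$ has three kinds of blocks.

- Its $\mathcal R$-block converges in $L^2$ to that of $q_i^0$.
- For $i'\ne i$, its $\mathcal U_{i'}$-block has norm at most $e^{-c/\varepsilon}$. This follows from (A.9), Lemma 4.4(2), and $d_{ij}>d_j$ for $j\in\mathcal U_{i'}$.
- Its $\mathcal U_i$-block has orthonormal components. By (A.9) and Lemma 4.4(2), these tend to zero uniformly on closed sets disjoint from $\bigcup_{j\in\mathcal U_i}\{t\le T:S_{ij}(t)=d_j\}$. This union is closed and null, so the components converge weakly to zero.

Let $\Pi_i$ be the coordinate projection of $\mathbb R^{\mathcal U}$ onto $\mathcal U_i$. Taking inner products gives

$$
\widetilde G_{i,n}:=P_nG_{i,n}P_n^\top\longrightarrow G_i^\infty:=G_i^{\mathcal R}\oplus\Pi_i. \tag{A.11}
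$$

If $\mathcal R=\emptyset$, the error is at most $e^{-c/\varepsilon}$.

*Step 3: eigenvalues and V-CAS.* If $p$ has positive entries, then $G^\infty(p)\succ0$ by Lemma 4.3(1). Hence the discretized systems are eventually target controllable. Moreover, $G_n(p)$ lies between two fixed positive multiples of

$$
P_n^{-1}P_n^{-\top}=I_{\mathcal R}\oplus\bigoplus_iD_{i,n}K_{i,n}D_{i,n}.
$$

Part 1 follows from (A.9) and monotonicity of eigenvalues.

A V-CAS maximizes $\det\widetilde G_n(p)$ on $\Delta_m$. By (A.11), these polynomials converge uniformly to the objective in (15). This proves part 2.

*Step 4: AE-CAS.* Put $i_*=\sigma(j_*)$ and $W_n=P_nP_n^\top/\operatorname{tr}(P_nP_n^\top)$. An AE-CAS minimizes $\operatorname{tr}(W_n\widetilde G_n(p)^{-1})$. By (A.9), a nonempty $\mathcal U_i$-block of $P_nP_n^\top$ has trace

$$
\exp\Bigl(\frac{2\max_{j\in\mathcal U_i}d_j+o(1)}{\varepsilon}\Bigr).
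$$

The $d_j$ are positive and distinct. Thus the trace of $W_n$ outside the $\mathcal U_{i_*}$-block is at most $e^{-c/\varepsilon}$.

Choose $0<\eta_n\to0$ that bounds this trace and all the errors in (A.11). Since $\widetilde G_n(p)\preceq G^\infty(p)+\eta_nI$, every feasible $p$ satisfies

$$
\operatorname{tr}\bigl(W_n\widetilde G_n(p)^{-1}\bigr)\ge\frac{1-\eta_n}{p_{i_*}+\eta_n}.
$$

Compare with $p'=(1-\sqrt{\eta_n})e_{i_*}+\sqrt{\eta_n}\,(1/m,\dots,1/m)$. We have $\widetilde G_n(p')\succeq G^\infty(p')-\eta_nI$. The latter matrix is block diagonal and is at least $c\sqrt{\eta_n}\,I$. Its $\mathcal U_{i_*}$-block is at least $(1-2\sqrt{\eta_n})I$. The objective at $p'$ is therefore at most $1+C\sqrt{\eta_n}$. Consequently,

$$
1-(p_{\mathrm A,n})_{i_*}\le C\sqrt{\eta_n}, \tag{A.12}
$$

which proves part 3.

*Step 5: exponential convergence.* If $\mathcal R=\emptyset$, we may take $\eta_n=e^{-c/\varepsilon}$. Put $\bar p=\nu/r\in\Delta_m$. Pinsker's inequality gives

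$$
\prod_ip_i^{\nu_i}\le e^{-r\|p-\bar p\|^2/2}\prod_i\bar p_i^{\,\nu_i}.
$$

Since $\det\widetilde G_n(p)=\prod_ip_i^{\nu_i}+O(\eta_n)$ uniformly on $\Delta_m$, optimality gives $\|p_{\mathrm V,n}-\bar p\|\le C\sqrt{\eta_n}$. Together with (A.12), this proves part 4. ∎

### A.6. Proof of Theorem 4.6

For fixed $\kappa>0$, the finite-volume responses on square meshes converge in $L^2(0,T)$ to those of (3) as $h\to0$. This is shown in Inoue and Sato (2026, Section 5.2), by an argument that does not depend on the centers or radii.

Given $0<\kappa_n\to0$, choose square meshes with $h_n\le\kappa_n^2$ and response errors at most $e^{-1/\kappa_n^2}$. This sequence belongs to regime (P). The matrices of Appendix A.5 satisfy $\|P_n\|\le e^{C/\kappa_n}$, so the transformed discrete and continuum responses differ by at most $e^{-1/\kappa_n}$ for large $n$.

Hence (A.11), including its exponential error bound when $\mathcal R=\emptyset$, also holds for the continuum Gramians. Steps 3–5 of Appendix A.5 use only (A.9), (A.11), the definition of $P_n$, and Lemma 4.3. They therefore prove part 1.

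If part 2 failed, there would be a sequence with $\kappa_n\to0$ and $h_n/\kappa_n\to0$ along which its conclusion fails. By Theorem 4.5 and part 1, both systems are eventually target controllable, and both AE-CASs tend to $e_{\sigma(j_*)}$. If (15) has a unique solution, both V-CASs tend to it. This is a contradiction. ∎
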